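\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\onecolumn
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{DIAL: Federated Learning on Non-IID Data When Every Worker Scales or Reverses Its Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a scaling or reversal attack on federated learning, a worker multiplies its local update by an arbitrary nonzero scalar. Existing defenses rely on an honest majority or on trusted data at the server. We show that both can be dispensed with, even when every worker attacks. First, client drift can be used to undo the attack. With two or more local steps, four broadcasts determine each worker's gradient to any accuracy, including its sign and length. Among smooth real-analytic losses, convex or not, this fails exactly for functions of one linear form or of the distance to an affine subspace, and for those no method succeeds. For all others, the server reproduces attack-free stochastic gradient descent, with no error floor, in four times as many rounds. Second, we settle the worst case for strongly convex problems. With $A$ attackers among $M$ workers, the minimax error is $\Theta(A\sigma^2/(M\mu))$ for every $1\le A\le M$, where $\mu$ is the strong convexity constant and $\sigma^2$ bounds the spectral norm of the covariance of the local gradients. This error is reached at the accelerated rate, up to a logarithm. The key is a scale-invariant aggregator whose angular error is quadratic in the ratio of heterogeneity to gradient norm, which is optimal.
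\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data held by $M$ workers. In the parameter-server (PS) architecture, each worker takes $U$ gradient steps from the global model and uploads the resulting displacement \cite{fedavg}. On non-IID data these steps bend toward the worker's own optimum, an effect known as client drift \cite{scaffold}.

Zhu, Zhang, Liu and Wang \cite{drag} proposed DRAG, which corrects each upload according to its angle with a reference direction. They applied it to client drift and, with a trusted root dataset, to a Byzantine attack in which a worker multiplies its update by a positive or negative scalar. They attribute its experimental success to keeping the useful information in an attacker's upload instead of discarding it. Their theorem covers only the attack-free case.

This paper determines how much information such an upload holds. The attack destroys the sign and length of an update and leaves only the line that it spans. If all workers may attack and the PS has no data, these lines are all the PS can rely on. Two challenges arise.

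\textbf{Challenge 1: Recovering the gradients.} The losses $F$ and $cF$ have the same gradient lines, so an attacker appears free to choose its weight in the objective. For $U=1$ this is true. For $U\ge2$, however, the line of an update turns by an amount that depends on how far the worker really travelled. Client drift thus records the length of the gradient in the one feature that the attacker cannot change. We show how to read it back, and we classify the losses for which this is impossible.

\textbf{Challenge 2: The worst case.} When drift reveals nothing, the PS must infer the global gradient from the lines of the local ones. Averaging normalized updates can then be wrong by almost a right angle, even if all signs are known. We recover the direction with an optimal, dimension-free error. Near the final accuracy this error is still a constant angle, which in general rules out full acceleration \cite{vasin}. It decays quadratically in the gradient norm, and we show that this decay restores acceleration.

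\textbf{Our contributions:} We call the approach divergence-based inversion of attacks from lines (DIAL). It has a drift-based version, DIAL-D, and a spectral version, DIAL-S. Neither uses trusted data, and both allow all workers to attack.
\begin{itemize}
\item We characterize the smooth real-analytic losses whose gradients can be recovered under attack, and give a closed-form decoder for all of them (Theorem 1).
\item For these losses, DIAL-D reproduces attack-free stochastic gradient descent (SGD) to any accuracy on non-convex, non-IID problems (Theorem 2).
\item We give an aggregator, defined by two convex programs, with optimal angular error under arbitrary rescaling of all inputs (Theorem 3).
\item For strongly convex problems with condition number $\kappa$, DIAL-S reaches error $O(\sigma^2/\mu)$ in $\widetilde O(\sqrt\kappa)$ rounds (Theorem 4). A lower bound for all protocols (Theorem 5) then fixes the minimax error for every number of attackers (Corollary 1).
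\end{itemize}

\section{Related Works}

Most Byzantine-robust methods allow attackers to send arbitrary vectors and assume an honest majority \cite{krum,yin}. In that model, heterogeneity forces an error floor and the breakdown point is at most one half \cite{bucketing,allouah}. For a small fraction of attackers, dimension-free aggregation \cite{dk} and acceleration down to the optimal floor \cite{gaucher} are known. Against a majority, one must return a list of candidates or use trusted samples \cite{csv}. FLTrust \cite{fltrust} and DRAG use a root dataset. So does the later analysis of DRAG under attack \cite{brdrag}, which also assumes bounds on the norms and angles of benign updates relative to the root update.

The closest theory for multiplicative attacks that we know of is that of Bernstein et al.\ \cite{signsgd}. They show that signSGD with majority vote tolerates fewer than half of the workers rescaling or inverting their gradients, with identically distributed data. Our results concern the scalar attack of \cite{drag} and do not contradict the lower bounds for arbitrary messages.

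Several of our tools have precedents. The first-order expansion of a multi-step update appears in \cite{reptile}, and two stepsizes are used in \cite{mangold} to cancel drift, whereas we use them to measure it. The classification in Theorem 1 is close to Wang's work on transnormal functions \cite{wang} and rests on the Levi-Civita--Segre theorem \cite{cecil}. Our first convex program is the maximum-likelihood program of quantum state tomography \cite{hradil}, a sign-free relative of Nash bargaining among gradients \cite{nash}. Fitting unknown gains under a linear normalization, as in our second program, is a device from self-calibration \cite{ling}.

Our accelerated scheme uses linear coupling \cite{coupling} with a search over the coupling parameter \cite{ngg,hinder}. Acceleration from approximate unit gradients was recently obtained with a comparison oracle, under direction errors of order $K^{-1/2}$ on average over $K$ iterations \cite{richtarik}. Here no comparisons are available and the direction error need not shrink with $K$.

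Section III gives the model and Section IV the algorithms. Section V states their guarantees, Section VI gives the lower bound, and Section VII concludes. The proofs are in the Appendix.

\section{System Model}

There are $M\ge2$ workers, and the model has dimension $d\ge2$. As in \cite{drag}, the objective includes the data of all workers, attackers among them:
\begin{equation}
\min_{\theta\in\R^d} f(\theta)=\frac1M\sum_{m=1}^M F_m(\theta),\qquad F_m(\theta)=\E\,[F_m(\theta;z_m)].
\end{equation}
A function is $L$-smooth if its gradient is $L$-Lipschitz. In each round the PS sends a worker a model $\theta$, a stepsize $\eta\in(0,1/L]$ and a number of steps $U$. The worker computes
\begin{equation}\label{eq:local}
\theta_0=\theta,\qquad \theta_{j+1}=\theta_j-\eta\nabla\Phi(\theta_j),\quad j=0,\dots,U-1,
\end{equation}
where $\Phi$ is its current loss. This is either $F_m$ or the average loss on a mini-batch of $B$ independent samples. Unlike in \cite{drag}, a mini-batch is kept until the PS asks for a new one. The worker uploads
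\begin{equation}
h=p\,(\theta_U-\theta),\qquad p\in\R\setminus\{0\}.
\end{equation}
Honest workers use $p=1$. Up to $A$ attackers choose their scalars afresh in every round, jointly and with full knowledge of the problem and of the PS. We allow $A=M$. The PS has no data and observes no function values.

For vectors $q_1,\dots,q_M$ with mean $q$, we write $\Cov(q_m)=\frac1M\sum_m(q_m-q)(q_m-q)^\top$. Norms are Euclidean for vectors and spectral for matrices.

\section{Divergence-based Inversion of Attacks from Lines (DIAL) Algorithm}

\subsection{Definitions}

\subsubsection{Decoded Gradient}
Fix $U\ge2$ and two vectors $\xi_1,\xi_2\in\R^d$. Let $h,h_0,h_1,h_2$ be one worker's replies to the four requests
\begin{equation}\label{eq:probes}
(\theta,\eta),\qquad(\theta,2\eta),\qquad(\theta+\eta\xi_1,\eta),\qquad(\theta+\eta\xi_2,\eta).
\end{equation}
Put $n=h/\|h\|$ and define the divergence vectors
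\begin{equation}
w_i=\frac{h_i}{\ip{h_i}{n}}-n,\qquad i=0,1,2.
\end{equation}
The length of $w_i$ is the tangent of the angle between the lines of $h_i$ and $h$. The decoded gradient is
\begin{equation}\label{eq:decoder}
\hat g=-\frac{2}{U-1}\cdot
\frac{\ip{n}{\xi_1}\ip{w_0}{\xi_2}-\ip{n}{\xi_2}\ip{w_0}{\xi_1}}
{\ip{w_1}{\xi_2}-\ip{w_2}{\xi_1}}\;n .
\end{equation}
We set $\hat g=0$ if any denominator above vanishes.

\textbf{Remark 1.} Rescaling $h_i$ leaves $w_i$ unchanged. Rescaling $h$ can only negate $n$ and all the $w_i$ together, which leaves (\ref{eq:decoder}) unchanged. Hence $\hat g$ does not depend on the attack. The numerator measures how the line turns under the worker's own motion, and the denominator measures how it turns under a motion chosen by the PS. Their ratio gives the worker's signed speed.

\subsubsection{Reference Direction}
Now let $h_1,\dots,h_M$ be the uploads of all workers in one round. Solve
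\begin{equation}\label{eq:ref}
\max_{Y\succeq0,\ \tr Y=1}\ \sum_{m:\,h_m\ne0}\log\big(h_m^\top Yh_m\big).
\end{equation}
The reference direction $r$ is a leading unit eigenvector of a maximizer.

\subsubsection{Calibrated Aggregate}
The PS then rescales the uploads so that they agree as closely as possible:
\begin{equation}\label{eq:cal}
\min_{a\in\R^M}\ \|\Cov(a_mh_m)\|\qquad\text{subject to}\qquad \frac1M\sum_{m}a_m\ip{h_m}{r}=1 .
\end{equation}
The objective is the square of a seminorm, so the minimum is attained if the constraint is feasible. For a minimizer, let $v_m=a_mh_m$. The calibrated aggregate is $v=\frac1M\sum_mv_m$. If the constraint is infeasible, $v$ is any unit vector. Both programs are convex and can be solved in the span of the uploads.

\subsection{Algorithm Description}

DIAL-D draws $\theta^0,\xi_1,\xi_2$ independently from distributions with densities. It has a probing stepsize $\eta$ and a server stepsize $\gamma$. Iteration $t$ takes four rounds.

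\textbf{Step 1:} The PS selects a uniformly random set $\mathcal S^t$ of $S$ workers, each of which draws a new mini-batch.

\textbf{Step 2:} The PS broadcasts the requests (\ref{eq:probes}) with $\theta=\theta^t$ and computes $\hat g_m^t$ by (\ref{eq:decoder}) for each $m\in\mathcal S^t$.

\textbf{Step 3:} The PS sets $\theta^{t+1}=\theta^t-\frac{\gamma}{S}\sum_{m\in\mathcal S^t}\hat g_m^t$.

\subsection{Defending Without Drift}

DIAL-S is designed for $\mu$-strongly convex $f$, with $\kappa=L/\mu$. It uses all workers, full batches and $U=1$.

\textbf{Direction query:} Given a point $\theta$ and a parameter $s>0$, the PS spends two rounds. It collects uploads $h_m$ at $\theta$ and computes their calibrated aggregate $v$. It then picks unit vectors $u_m\perp h_m$ and collects uploads $h_m'$ at $\theta+(s/L)u_m$. If $d>M$, one vector serves as every $u_m$, so both rounds are broadcasts. Worker $m$ is assigned the vote
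\begin{equation}\label{eq:vote}
\sign\big(\ip{h_m}{v}\ip{h_m}{h_m'}\ip{h_m'}{u_m}\big),
\end{equation}
which is unchanged when $h_m$ or $h'_m$ is rescaled. The query returns $v/\|v\|$ if the votes have a positive sum, and $-v/\|v\|$ otherwise.

\textbf{Epoch:} An epoch takes a point $y_0$ and an accuracy $\delta>0$, and sets
\begin{equation}\label{eq:params}
s^2=10^{-4}\mu\delta,\quad R=\sqrt{8\delta/\mu},\quad K=\lceil10^4\sqrt\kappa\,\rceil,\quad \tau=K^{-1/2},\quad \ell=100RK^{-3/2},\quad z_0=y_0 .
\end{equation}
The constants are not optimized. For $k=0,\dots,K-1$ it performs two steps, and then it returns $y_K$.

\textbf{Step 1:} Let $n(t)$ be the answer to a direction query at $x(t)=y_k+t(z_k-y_k)$, and let $b(t)=\ip{n(t)}{y_k-z_k}$.
\begin{itemize}
\item If $b(0)\le0$, take $t_k=0$ and $n_k=n(0)$.
\item Otherwise, if $b(\tau)\ge0$, take $t_k=\tau$ and $n_k=n(\tau)$.
\item Otherwise, bisect $[0,\tau]$, maintaining $b(t^-)>0\ge b(t^+)$, until $\|x(t^+)-x(t^-)\|\le s^2/(6L^2R)$. Take $t_k=t^-$, and let $n_k$ be the convex combination of $n(t^-)$ and $n(t^+)$ that is orthogonal to $y_k-z_k$.
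\end{itemize}

\textbf{Step 2:} With $\Pi$ the projection onto the ball of radius $R$ around $y_0$, set
\begin{equation}
x_k=x(t_k),\qquad y_{k+1}=x_k-\ell n_k,\qquad z_{k+1}=\Pi(z_k-\tau Rn_k).
\end{equation}

Given a bound $\Delta\ge f(\theta^0)-f^*$ and a target $\varepsilon\in(0,\Delta)$, DIAL-S runs $J=\lceil\log_2(\Delta/\varepsilon)\rceil$ consecutive epochs from $\theta^0$. Epoch $j=1,\dots,J$ uses $\delta=2^{J-j-1}\varepsilon$.

\section{Convergence Analysis of DIAL}

Call a loss \emph{straight} if it has the form $\phi(\ip{a}{\theta})$ for a vector $a$, or the form $\phi(\dist(\theta,\mathcal V))$ for an affine subspace $\mathcal V$. Gradient descent on such a loss never leaves its initial line. A twice differentiable loss is not straight as soon as, at a single point, its gradient is nonzero and is not an eigenvector of its Hessian. For example, a least-squares loss is straight only if all nonzero eigenvalues of its Hessian coincide.

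\textbf{Theorem 1} \textit{Let $\Phi:\R^d\to\R$ be $L$-smooth and real-analytic.}
\begin{enumerate}
\item[(a)] \textit{If $\Phi$ is not straight and $U\ge2$, then for almost every $(\theta,\xi_1,\xi_2)$ and under every attack,
\begin{equation}
\hat g=\nabla\Phi(\theta)+O(\eta)\qquad\text{as }\eta\to0 .
\end{equation}}
\item[(b)] \textit{Suppose that $\Phi$ is straight, or that only $U=1$ is allowed. Then for every $0<|c|\le1$, an attacker holding $c\Phi$ can answer all requests exactly as an honest worker holding $\Phi$ does. Hence no protocol recovers the sign or the length of a nonzero gradient.}
\end{enumerate}

We apply part (a) under the following assumptions.

\textbf{Assumption 1} (Smoothness and Bounded Variance) \textit{The objective is bounded below by $f^*$, and every sample loss is $L$-smooth. Stochastic gradients are unbiased with variance at most $\sigma_L^2$, and $\frac1M\sum_m\|\nabla F_m(\theta)-\nabla f(\theta)\|^2\le\sigma_G^2$ for all $\theta$.}

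\textbf{Assumption 2} (Visible Drift) \textit{Almost surely, each mini-batch loss is real-analytic and not straight.}

\textbf{Theorem 2} \textit{Let Assumptions 1 and 2 hold, with $U\ge2$ and $0<\gamma<1/L$. Fix $T$, and let $\bar\theta^t$ be the iterates of attack-free mini-batch SGD with the same initial point, stepsize $\gamma$, workers and mini-batches. For every $A\le M$, the iterates of DIAL-D do not depend on the attack, and almost surely
\begin{equation}\label{eq:track}
\max_{t\le T}\|\theta^t-\bar\theta^t\|=O(\eta)\qquad\text{as }\eta\to0 .
\end{equation}
The limiting iterates satisfy
\begin{equation}\label{eq:sgd}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar\theta^t)\|^2\le\frac{2(\E f(\theta^0)-f^*)}{\gamma T}+\gamma LV,\qquad V=\frac{\sigma_L^2}{SB}+\frac{M-S}{S(M-1)}\,\sigma_G^2 .
\end{equation}}

The algorithm uses $4T$ rounds however small $\eta$ is. With the usual choice of $\gamma$, the bound (\ref{eq:sgd}) is $O(1/T+\sqrt{V/T})$. There is no error floor, the speedup in $S$ is linear, and heterogeneity plays no role under full participation.

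\textbf{Remark 2.} The constant in (\ref{eq:track}) depends on the losses, on $T$ and on the random draws. The decoder tolerates errors of order $\eta^2$ in the direction of each reply (Lemma 1), so it does not need infinite precision. Its accuracy does deteriorate as a loss approaches a straight one. The next two theorems have absolute constants and cover straight losses too.

\textbf{Theorem 3} \textit{Let $q_1,\dots,q_M\in\R^d$ have mean $q\neq 0$ and $\|\Cov(q_m)\|\le s^2$. Let $h_m=p_mq_m$ with arbitrary nonzero scalars $p_m$. Then the calibrated aggregate satisfies
\begin{equation}\label{eq:quad}
\sin\angle(v,q)\le\frac{4s^2}{\|q\|^2}.
\end{equation}}

\textbf{Remark 3.} The bound is optimal up to the constant. For $0<t\le1$, place half of the vectors at $(1+t)(1,t)$ and half at $(1-t)(1,-t)$. Then $q=(1,t^2)$ and $s^2=2t^2$. The mirror image in the first axis has the same two lines and mean $(1,-t^2)$. On one of these two instances, any estimate has $\sin\angle\ge t^2/\sqrt{1+t^4}\ge s^2/(2\|q\|^2)$.

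\textbf{Remark 4.} Averaging normalized updates has no such guarantee. For small $s$, place a fraction $s^2/2$ of the vectors at $e_2$ and spread the rest evenly over $e_1\pm s\sqrt k\,e_j$, $3\le j\le k+2$. The covariance has norm at most $s^2$ and the mean is close to $e_1$. The average of the normalized vectors tends to a multiple of $e_2$ as $k\to\infty$.

\textbf{Assumption 3} (Convexity and Spectral Heterogeneity) \textit{Each $F_m$ is strictly convex and $L$-smooth, $f$ is $\mu$-strongly convex with minimum $f^*$, and $\|\Cov(\nabla F_m(\theta))\|\le\sigma^2$ for all $\theta$.}

The quantity $\sigma_G^2$ bounds the trace of this covariance. One can therefore always take $\sigma^2\le\sigma_G^2$, and $\sigma^2$ can be smaller by a factor of $\min\{M-1,d\}$.

\textbf{Theorem 4} \textit{Let Assumption 3 hold, and let the target satisfy $\varepsilon\ge2\cdot10^4\,\sigma^2/\mu$. For every $A\le M$ and every attack, DIAL-S returns a point $\hat\theta$ with $f(\hat\theta)-f^*\le\varepsilon$ after
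\begin{equation}
O\Big(\sqrt\kappa\,\log(2\kappa)\,\log\frac{2\Delta}{\varepsilon}\Big)
\end{equation}
rounds.}

For $U=1$ and large $d$, the factor $\sqrt\kappa$ is necessary even when all workers are honest and identical \cite{ny}. Above the error floor, an attack by all workers therefore costs at most a logarithmic factor.

\section{Limits of Any Defense}

The floor in Theorem 4 cannot be removed by more rounds, more local steps or randomization.

\textbf{Theorem 5} \textit{Let $L\ge2\mu$, $\sigma>0$ and $1\le A\le M$. For every protocol there are losses satisfying Assumption 3, with $f(0)-f^*\le\sigma^2/\mu$, and an attack by at most $A$ workers, such that
\begin{equation}
\E f(\hat\theta)-f^*\ge\frac{1}{864}\cdot\frac AM\cdot\frac{\sigma^2}{\mu}.
\end{equation}}

For few attackers, a matching upper bound follows from two known results.
\begin{itemize}
\item There is an absolute constant $\beta_0>0$ with the following property. If at most a fraction $\beta\le\beta_0$ of $M$ vectors with $\|\Cov\|\le\sigma^2$ is replaced arbitrarily, their original mean can be computed to within $O(\sigma\sqrt\beta)$ \cite{dk}.
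\item Gradients with additive error at most $\zeta$ suffice to reach error $O(\zeta^2/\mu)$, at a linear rate $1-\Omega(\kappa^{-1/2})$ per iteration \cite{gaucher}.
\end{itemize}
Using these for $A\le\beta_0M$ and Theorem 4 for $A>\beta_0M$ gives the following.

\textbf{Corollary 1} \textit{Let $L\ge2\mu$, and let the PS know a bound $\Delta\ge\sigma^2/\mu$ on $f(0)-f^*$. Under Assumption 3, the minimax error under scaling and reversal attacks is $\Theta\big(A\sigma^2/(M\mu)\big)$ for every $1\le A\le M$, with absolute constants. It is attained in $\widetilde O(\sqrt\kappa)$ rounds.}

In particular, there is no breakdown at $A=M/2$. The condition $d\ge2$ is needed, since in one dimension an attacker can turn a nonzero update into any other.

\section{Conclusion}

The observation in \cite{drag} that a rescaled update remains useful holds in a strong form. For smooth analytic losses outside an explicit degenerate family, client drift lets the PS recover the gradients themselves. For strongly convex problems in the worst case, an attack by all workers is only a constant factor more harmful than an attack by a small constant fraction.

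These results are theoretical, and we ran no experiments. DIAL-D needs a small probing stepsize and a mini-batch held for four rounds, while DIAL-S uses exact local gradients. The optimal sample complexity with fresh noise in every step remains open, as does the need for the factor $\log(2\kappa)$ in Theorem 4.

\appendix

\subsection{Proof of Theorem 1}

With $g=\nabla\Phi(\theta)$ and $H=\nabla^2\Phi(\theta)$, define
\begin{equation}
\Omega(\theta,\xi_1,\xi_2)=\ip{g}{\xi_1}\ip{Hg}{\xi_2}-\ip{g}{\xi_2}\ip{Hg}{\xi_1}.
\end{equation}

\textbf{Lemma 1} \textit{Let $\Phi\in C^3$, $U\ge2$ and $\Omega(\bar\theta,\xi_1,\xi_2)\ne0$. Then $\hat g=\nabla\Phi(\theta)+O(\eta)$, uniformly for $\theta$ in a neighborhood of $\bar\theta$. This remains true if the direction of each reply is perturbed by $O(\eta^2)$.}

\textit{Proof.} Work in a compact neighborhood of $\bar\theta$ on which $\Omega$, and hence $\rho=\|g\|$, is bounded away from zero. All remainders below are uniform on it. Put $\bar n=g/\rho$ and $P=I-\bar n\bar n^\top$.

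Let $G(\theta,\eta)=\frac1U\sum_{j<U}\nabla\Phi(\theta_j)$, with $\theta_j$ as in (\ref{eq:local}), so that the update is $-\eta U\,G(\theta,\eta)$. The map $G$ is $C^2$. Since $\theta_j=\theta-j\eta g+O(\eta^2)$,
\begin{equation}
G(\theta,0)=g,\qquad \partial_\theta G(\theta,0)=H,\qquad \partial_\eta G(\theta,0)=-\tfrac{U-1}{2}Hg .
\end{equation}
By Remark 1 we may take the replies to be the values of $G$. Then $h=g+O(\eta)$, $n=\bar n+O(\eta)$, and
\begin{equation}
h_0-h=-\tfrac{U-1}{2}\eta Hg+O(\eta^2),\qquad h_i-h=\eta H\xi_i+O(\eta^2)\quad(i=1,2).
\end{equation}
Perturbations of order $\eta^2$ are absorbed in these remainders. Consequently
\begin{equation}
w_i=\frac{(I-nn^\top)(h_i-h)}{\|h\|+\ip{h_i-h}{n}}=\frac{P(h_i-h)}{\rho}+O(\eta^2),\qquad i=0,1,2.
\end{equation}
Let $N$ and $D$ be the numerator and denominator of the second fraction in (\ref{eq:decoder}). Up to $O(\eta^2)$,
\begin{align}
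N&=-\tfrac{U-1}{2}\eta\big(\ip{\bar n}{\xi_1}\ip{PH\bar n}{\xi_2}-\ip{\bar n}{\xi_2}\ip{PH\bar n}{\xi_1}\big)\overset{(a1)}{=}-\frac{U-1}{2}\cdot\frac{\eta\,\Omega}{\rho^2},\\
D&=\frac\eta\rho\big(\ip{PH\xi_1}{\xi_2}-\ip{PH\xi_2}{\xi_1}\big)
\overset{(a2)}{=}\frac\eta\rho\big(\ip{\bar n}{\xi_1}\ip{H\bar n}{\xi_2}-\ip{\bar n}{\xi_2}\ip{H\bar n}{\xi_1}\big)=\frac{\eta\,\Omega}{\rho^3},
\end{align}
where $(a1)$ holds because the component of $H\bar n$ along $\bar n$ cancels, and $(a2)$ uses the symmetry of $H$. Thus $-\frac{2}{U-1}N/D=\rho+O(\eta)$, and $\hat g=\rho\bar n+O(\eta)$. \hfill$\blacksquare$

\textbf{Lemma 2} \textit{If $\Phi$ is real-analytic on $\R^d$ and $\Omega\equiv0$, then $\Phi$ is straight.}

We use the Levi-Civita--Segre theorem \cite[Ch.~3]{cecil}: a connected hypersurface of $\R^d$ with constant principal curvatures is an open part of a hyperplane, or of a set $\{\dist(\cdot,\mathcal V)=\text{const}\}$ for an affine subspace $\mathcal V$ of codimension at least two.

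\textit{Proof.} Constant functions are straight, so fix $y_0$ with $\nabla\Phi(y_0)\ne0$. Near $y_0$, let $n=\nabla\Phi/\|\nabla\Phi\|$. The identity $\Omega\equiv0$ says that $Hn$ is parallel to $n$. Hence $(Dn)n=(I-nn^\top)Hn/\|\nabla\Phi\|=0$, and the integral curves of $n$ are line segments.

Let $\Sigma$ be a small connected piece of the level set through $y_0$, and put $\Psi(y,t)=y+tn(y)$ for $y\in\Sigma$. For small $|t|$ we have $n(\Psi(y,t))=n(y)$. If $e$ is tangent to $\Sigma$ at $y$, then $\partial_e\Psi=e+t(Dn)e$ is orthogonal to $n(y)$. So $\Phi(\Psi(y,t))$ does not depend on $y$. Writing $\phi(t)=\Phi(\Psi(y_0,t))$, we obtain
\begin{equation}\label{eq:normal}
\Phi(\Psi(y,t))=\phi(t),\qquad\nabla\Phi(\Psi(y,t))=\phi'(t)\,n(y)
\end{equation}
for small $|t|$. Both sides are analytic in $t\in\R$, so (\ref{eq:normal}) holds for all real $t$.

Let $e$ be a principal direction at $y$, with $(Dn)e=ke$. Differentiating the second identity along $e$ gives
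\begin{equation}
(1+tk)\,\nabla^2\Phi(\Psi(y,t))\,e=k\,\phi'(t)\,e .
\end{equation}
If $k\ne0$, taking $t=-1/k$ shows that $\phi'(-1/k)=0$. The function $\phi'$ is analytic and $\phi'(0)\ne0$, so it has countably many zeros. The ordered principal curvatures are thus continuous functions on $\Sigma$ with countable range, and hence constant.

By the Levi-Civita--Segre theorem and (\ref{eq:normal}), near $y_0$ the loss is a function of some $\ip{a}{\cdot}$ or of some $\dist(\cdot,\mathcal V)$. In the first case, its derivatives along $a^\perp$ vanish near $y_0$. In the second case, so do its derivatives along translations parallel to $\mathcal V$ and rotations about $\mathcal V$. By analyticity these derivatives vanish everywhere. The corresponding motions act transitively on each level set of $\ip{a}{\cdot}$ or of $\dist(\cdot,\mathcal V)$, so $\Phi$ is straight. \hfill$\blacksquare$

\textit{Part (a).} By Lemma 2, $\Omega$ is a nonzero analytic function on $\R^{3d}$, so its zero set has measure zero. Outside this set, apply Lemma 1.

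\textit{Part (b).} Both $\Phi$ and $c\Phi$ are $L$-smooth. For $\eta\le1/L$, a gradient step never increases an $L$-smooth loss, and it strictly decreases the loss unless the gradient is zero. So each of the two updates from $\theta$ is zero if and only if $\nabla\Phi(\theta)=0$.

If $U=1$, both updates are multiples of $\nabla\Phi(\theta)$. If $\Phi=\phi(\ip{a}{\cdot})$, both are multiples of $a$. If $\Phi=\phi(\dist(\cdot,\mathcal V))$, the gradient vanishes on $\mathcal V$ by symmetry, and for $\theta\notin\mathcal V$ all local iterates stay on the line through $\theta$ and its projection onto $\mathcal V$. In every case, a nonzero scalar maps one update to the other. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}

Independence from the attack follows from Remark 1. Condition on the selected workers and their mini-batches. Each SGD step is a map $\theta\mapsto\theta-\gamma\nabla\bar\Phi(\theta)$ with $\bar\Phi$ $L$-smooth. Since $\gamma L<1$, this map has a Lipschitz inverse, so preimages of null sets are null. Hence $(\bar\theta^t,\xi_1,\xi_2)$ has a density for every $t$.

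By Assumption 2 and Lemma 2, almost surely $\Omega(\bar\theta^t,\xi_1,\xi_2)\neq0$ for every $t<T$ and every mini-batch loss $\Phi_m^t$ with $m\in\mathcal S^t$. Fix such an outcome. If $\theta^t=\bar\theta^t+O(\eta)$, then Lemma 1 and smoothness give
\begin{equation}
\hat g_m^t=\nabla\Phi_m^t(\theta^t)+O(\eta)=\nabla\Phi_m^t(\bar\theta^t)+O(\eta),
\end{equation}
and so $\theta^{t+1}=\bar\theta^{t+1}+O(\eta)$. Induction proves (\ref{eq:track}).

The bound (\ref{eq:sgd}) is standard \cite{gl}. The SGD direction is unbiased with variance at most $V$, so smoothness gives
\begin{equation}
\E f(\bar\theta^{t+1})\le\E f(\bar\theta^t)-\frac\gamma2\E\|\nabla f(\bar\theta^t)\|^2+\frac{\gamma^2LV}{2}.
\end{equation}
Summing over $t$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem 3}

The claim is trivial if $\|q\|<2s$, so assume $\|q\|\ge2s$ and put $e=q/\|q\|$.

We first show that the reference direction is correlated with $q$. Let $Y$ maximize (\ref{eq:ref}). The derivative of the objective in the feasible direction $ee^\top-Y$ is nonpositive. The scalars $p_m$ cancel in this derivative, which gives
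\begin{equation}\label{eq:kkt}
\frac1M\sum_{m:\,q_m\ne0}\frac{\ip{q_m}{e}^2}{q_m^\top Yq_m}\le1 .
\end{equation}
Therefore
\begin{equation}
\|q\|^2=\Big(\frac1M\sum_m\ip{q_m}{e}\Big)^2\overset{(b1)}{\le}\frac1M\sum_mq_m^\top Yq_m=q^\top Yq+\tr\big(Y\Cov(q_m)\big)\overset{(b2)}{\le}q^\top Yq+s^2,
\end{equation}
where $(b1)$ is the Cauchy--Schwarz inequality with (\ref{eq:kkt}), and $(b2)$ uses $Y\succeq0$ and $\tr Y=1$. So $e^\top Ye\ge3/4$. The largest eigenvalue of $Y$ is then at least $3/4$, and the others sum to at most $1/4$. Hence $3/4\le\ip{e}{r}^2+1/4$, that is, $\ip{q}{r}^2\ge\|q\|^2/2$.

The choice $a_mh_m=q_m/\ip{q}{r}$ is feasible in (\ref{eq:cal}). It follows that
\begin{equation}\label{eq:vcov}
\|\Cov(v_m)\|\le\frac{2s^2}{\|q\|^2},\qquad\|v\|\ge\ip{v}{r}=1 .
\end{equation}

Let $n=v/\|v\|$, and let $u$ be any unit vector orthogonal to $v$. Since $v_m$ is a multiple of $q_m$,
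\begin{equation}
\ip{q_m}{u}\ip{v_m}{n}=\ip{q_m}{n}\ip{v_m}{u}\qquad\text{for every }m .
\end{equation}
Average over $m$, and write each side as a product of means plus a covariance. Using $\ip{v}{u}=0$,
\begin{equation}
\ip{q}{u}\|v\|=\frac1M\sum_m\Big(\ip{q_m-q}{n}\ip{v_m-v}{u}-\ip{q_m-q}{u}\ip{v_m-v}{n}\Big).
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{eq:vcov}), $|\ip{q}{u}|\le2\sqrt2\,s^2/\|q\|$. Maximizing over $u$ and dividing by $\|q\|$ gives (\ref{eq:quad}). \hfill$\blacksquare$

\subsection{Proof of Theorem 4}

For $\|n\|\le1$, define $E(g,n)=\|g\|\cdot\big\|g-\|g\|n\big\|$.

\textbf{Lemma 3} \textit{Under Assumption 3, a direction query at $\theta$ with $s\ge\sigma$ returns a unit vector $n$ with $E(\nabla f(\theta),n)\le18s^2$.}

\textit{Proof.} Put $q_m=\nabla F_m(\theta)$ and $q=\nabla f(\theta)$. If $\|q\|<3s$, every unit vector satisfies $E(q,n)\le2\|q\|^2\le18s^2$.

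Otherwise, let $n$ be whichever of $\pm v/\|v\|$ makes an acute angle $\varphi$ with $q$. Theorem 3 gives $\sin\varphi\le4s^2/\|q\|^2\le4/9$. Hence
\begin{equation}
\ip{q}{n}>2s,\qquad E(q,n)=2\|q\|^2\sin(\varphi/2)\le\sqrt2\,\|q\|^2\sin\varphi\le18s^2 .
\end{equation}

It remains to show that the vote selects $n$. The numbers $\ip{q_m}{n}$ have mean above $2s$ and variance at most $s^2$. By Cantelli's inequality, more than half of them exceed $s$. For such a worker, let $q_m'=\nabla F_m(\theta+(s/L)u_m)$. Smoothness gives $\|q_m'-q_m\|\le s<\|q_m\|$, so $\ip{q_m}{q_m'}>0$. Strict convexity gives $\ip{q_m'}{u_m}>\ip{q_m}{u_m}=0$. The vote (\ref{eq:vote}) therefore equals $\sign\ip{q_m}{v}=\sign\ip{n}{v}$. \hfill$\blacksquare$

\textbf{Lemma 4} \textit{If $f(y_0)-f^*\le4\delta$ and $10^{-4}\mu\delta\ge\sigma^2$, then an epoch uses $O(\sqrt\kappa\log(2\kappa))$ rounds and returns $y_K$ with $f(y_K)-f^*\le2\delta$.}

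\textit{Proof.} Let $\theta^*$ be the minimizer, and put $\bar\rho=\sqrt{2\mu\delta}$ and $\alpha=10^{-3}$. From (\ref{eq:params}),
\begin{equation}\label{eq:consts}
\bar\rho R=4\delta,\qquad20s^2=\alpha\bar\rho^2,\qquad K\ell\le R,\qquad KL\ell^2/2\le\delta/4 .
\end{equation}
Strong convexity gives $\|y_0-\theta^*\|\le R$, and induction gives $\|y_k-y_0\|\le R+k\ell\le2R$. Hence $\|y_k-z_k\|\le3R$, and every point $x(t)$ lies within $3R$ of $\theta^*$. Each bisection must shrink its interval by a factor of at most $18L^2R^2/s^2=O(\kappa^2)$. This proves the round count.

\emph{Output of the search.} Put $g_k=\nabla f(x_k)$, $\rho_k=\|g_k\|$, $\zeta_k=g_k-\rho_kn_k$ and $b_k=\ip{n_k}{y_k-z_k}$, and let $b_k^+=\max\{b_k,0\}$. We claim that
\begin{equation}\label{eq:search}
\|n_k\|\le1,\qquad t_kb_k=\tau b_k^+,\qquad\rho_k\|\zeta_k\|\le\alpha\bar\rho^2 .
\end{equation}
The first two statements hold in each case of Step 1 by construction. Without bisection, the third follows from Lemma 3. With bisection, note that $E(\cdot,n)$ is $12LR$-Lipschitz on the ball $\|g\|\le3LR$, which contains both endpoint gradients. The stopping rule thus gives $E(g_k,n(t^+))\le18s^2+2s^2$. Also $E(g_k,n(t^-))\le18s^2$, and $E$ is convex in $n$. So $E(g_k,n_k)\le20s^2$, as claimed.

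In particular, whenever $\rho_k\ge\bar\rho$,
\begin{equation}\label{eq:corr}
\ip{g_k}{n_k}=\frac{\ip{g_k}{g_k-\zeta_k}}{\rho_k}\ge\rho_k-\|\zeta_k\|\ge\frac{\rho_k}{2}.
\end{equation}

Call step $k$ \emph{active} if $f(x_k)-f^*>\delta$. For an active step, strong convexity gives $\rho_k\ge\bar\rho$. We then put $\lambda_k=\bar\rho/\rho_k\in(0,1]$, so that $\|\zeta_k\|\le\alpha\bar\rho\lambda_k$. Suppose that steps $i,\dots,K-1$ are all active, and define
\begin{equation}
\Lambda=\tau\sum_{k=i}^{K-1}\lambda_k,\qquad W=\frac\tau R\sum_{k=i}^{K-1}b_k^+ .
\end{equation}

\emph{The sequence $z_k$.} For an active step, convexity gives
\begin{equation}
\rho_k\ip{n_k}{x_k-\theta^*}\ge\delta-3R\|\zeta_k\|\ge(1-12\alpha)\delta\ge\delta/2,
\end{equation}
that is, $\ip{n_k}{x_k-\theta^*}\ge R\lambda_k/8$. Moreover, $\ip{n_k}{x_k-z_k}=(1-t_k)b_k\le b_k^+$. Since $\Pi$ is nonexpansive and fixes $\theta^*$,
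\begin{equation}
\frac{R\lambda_k}{8}-b_k^+\le\ip{n_k}{z_k-\theta^*}\le\frac{\|z_k-\theta^*\|^2-\|z_{k+1}-\theta^*\|^2}{2\tau R}+\frac{\tau R}{2}.
\end{equation}
The right-hand sides sum to at most $5R/(2\tau)$, because $\|z_i-\theta^*\|\le2R$ and $K\tau=1/\tau$. Hence
\begin{equation}\label{eq:dual}
\Lambda\le20+8W .
\end{equation}

\emph{The function values.} For an active step,
\begin{align}
f(x_k)-f(y_k)&\overset{(c1)}{\le}-t_k\ip{\rho_kn_k+\zeta_k}{y_k-z_k}\overset{(c2)}{\le}-\tau\bar\rho\,b_k^++3\alpha\tau\bar\rho R\lambda_k,\label{eq:couple}\\
f(y_{k+1})-f(x_k)&\overset{(c3)}{\le}-\frac{\ell\rho_k}{2}+\frac{L\ell^2}{2}=-\frac{200\,\delta}{K^{3/2}\lambda_k}+\frac{L\ell^2}{2},\label{eq:descent}
\end{align}
where $(c1)$ is convexity, $(c2)$ uses (\ref{eq:search}), and $(c3)$ uses smoothness and (\ref{eq:corr}). The factor $\lambda_k$ in the error term of (\ref{eq:couple}) comes from the quadratic accuracy in Theorem 3. It allows (\ref{eq:dual}) to control the accumulated error, since the right-hand sides of (\ref{eq:couple}) sum to
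\begin{equation}
4\delta(-W+3\alpha\Lambda)\le4\delta(-W+60\alpha+24\alpha W)\le\delta/4-2\delta W .
\end{equation}
Adding (\ref{eq:descent}) and using (\ref{eq:consts}), we get
\begin{equation}\label{eq:primal}
f(y_K)-f(y_i)\le\frac\delta2-2\delta W-\frac{200\,\delta}{K^{3/2}}\sum_{k=i}^{K-1}\frac1{\lambda_k}.
\end{equation}

\emph{Some step is inactive.} Otherwise, take $i=0$. The left-hand side of (\ref{eq:primal}) is at least $-4\delta$, and $\sum_k1/\lambda_k\ge K^2/\sum_k\lambda_k=K^{3/2}/\Lambda$. So $2W+200/\Lambda\le9/2$. Then $W\le9/4$, and (\ref{eq:dual}) gives $\Lambda\le38$. This is impossible, since $200/38>9/2$.

\emph{The last iterate.} Let $k$ be the last inactive step. We have $\ip{g_k}{n_k}\ge-\bar\rho$, trivially if $\rho_k\le\bar\rho$ and by (\ref{eq:corr}) otherwise. By smoothness and (\ref{eq:consts}),
\begin{equation}
f(y_{k+1})-f^*\le\delta+\ell\bar\rho+\frac{L\ell^2}{2}\le\delta+\frac{4\delta}{K}+\frac{\delta}{4K}\le\frac{3\delta}{2}.
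\end{equation}
If $k=K-1$, this proves the lemma. Otherwise, (\ref{eq:primal}) with $i=k+1$ shows that the remaining steps add at most $\delta/2$. \hfill$\blacksquare$

Every epoch has $\delta\ge\varepsilon/2\ge10^4\sigma^2/\mu$, and the first has $4\delta=2^J\varepsilon\ge\Delta$. Since $\delta$ halves between epochs, Lemma 4 applies to each in turn. The last has $2\delta=\varepsilon$, which proves Theorem 4. \hfill$\blacksquare$

\subsection{Proof of Theorem 5}

Let $\beta=\min\{A,\lfloor M/2\rfloor\}/M$, so that $A/(3M)\le\beta\le1/2$. Fix a point $\theta_A$ with $\|\theta_A\|=\sigma/(2\mu\sqrt\beta)$. Let $\psi$ be the radial Huber function whose gradient is the projection onto the ball of radius $\|\theta_A\|$ around the origin. It is convex and $1$-smooth.

We build two instances, indexed by $i\in\{0,1\}$. In both, the $(1-\beta)M$ honest workers hold $\frac\mu2\|\theta\|^2$. The $\beta M$ attackers hold
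\begin{equation}
\frac\mu2\|\theta-\theta_A\|^2+i\,\mu\,\psi(\theta-\theta_A).
\end{equation}
All losses are $\mu$-strongly convex and $2\mu$-smooth. The gradients of the two groups differ by at most $2\mu\|\theta_A\|$, so their covariance has norm at most $4\beta\mu^2\|\theta_A\|^2=\sigma^2$. Thus Assumption 3 holds. Substituting into $\nabla f=0$ shows that the minimizers are
\begin{equation}
\theta_0^*=\beta\,\theta_A,\qquad\theta_1^*=\frac{2\beta}{1+\beta}\,\theta_A .
\end{equation}
In both instances $f(0)-f^*\le\mu\|\theta_i^*\|^2\le\sigma^2/\mu$. Moreover,
\begin{equation}
\|\theta_1^*-\theta_0^*\|=\frac{\beta(1-\beta)}{1+\beta}\|\theta_A\|\ge\frac{\sigma\sqrt\beta}{6\mu}.
\end{equation}

The attackers' losses are radial about $\theta_A$. For every $U$ and every $\eta\le1/L$, their update from $\theta\ne\theta_A$ is a nonzero multiple of $\theta_A-\theta$, and their update from $\theta_A$ is zero. So they can always upload $\theta_A-\theta$. The PS then sees the same replies in both instances, and its output $\hat\theta$ has the same distribution. By strong convexity, the larger of the two expected errors is at least
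\begin{equation}
\frac\mu4\,\E\big[\|\hat\theta-\theta_0^*\|^2+\|\hat\theta-\theta_1^*\|^2\big]\ge\frac\mu8\|\theta_1^*-\theta_0^*\|^2\ge\frac{\beta\sigma^2}{288\mu}\ge\frac{A\sigma^2}{864M\mu}.
\end{equation}
\hfill$\blacksquare$

\end{document}
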